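# Convex Learning with Multiple Samples per User: A Product Law and Phase Transitions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study learning with $n$ users who each hold $m$ i.i.d. convex Lipschitz losses on $\mathbb R^k$. Our main result is a black-box reduction to the case $m=1$ that works in every norm. If a protocol with one loss per user has excess risk $\delta\le 1/100$, then polylogarithmically many adaptive runs of it, on disjoint groups of users, reach excess risk $\tilde O(\delta\rho)$. Here $\rho\ge1/\sqrt m$ is a known bound on the error of an average of $m$ subgradients. Users only preprocess their data locally, so bandwidth and privacy constraints carry over.

For interactive protocols with $\ell\le k$ bits per user, we deduce the minimax rate in every $\ell_p$ geometry, up to logarithmic factors, once $n$ exceeds an explicit threshold. For $p=\infty$ it has the three phases previously found for discrete distribution estimation. For $p=2$ and at least logarithmically many rounds $R$, we achieve $\tilde O\big((\sqrt{k/(n\ell)}+1/R)/\sqrt m\big)$. When $k=\tilde\Omega(mR^5)$, no protocol improves on this by more than logarithmic factors. Finally, for $p=2$, protocols that only compress gradients gain at most logarithmic factors from $m$ until the total communication approaches $k^2$ bits.

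## 1 Introduction

### 1.1 Background and motivation

A participant in federated learning holds many examples and can say little about them. What are the additional examples worth? Acharya, Canonne, Liu, Sun and Tyagi [1] studied this question for a $k$-ary distribution and $\ell$-bit messages. Up to logarithmic factors, the communication-limited error falls as $1/\sqrt m$ until $m=k/2^\ell$, stays flat until $m=k$, and then falls as $1/\sqrt m$ again.

Their protocols are tailored to histograms, and it is not clear that anything similar holds when the goal is to train a model. Averaging $m$ gradients reduces noise, but nonsmooth optimization is slow even without noise. We show that a general law holds for convex losses, whatever the norm and whatever the constraint on each user's message. Informally,

$$
\text{error}(n\text{ users},\ m\text{ samples})\ \lesssim\ \text{error}(n\text{ users},\ 1\text{ sample})\times\text{error of a mean of }m\text{ samples}.
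$$

### 1.2 Problem setting and notation

Fix a norm $\|\cdot\|$ on $\mathbb R^k$, with unit ball $\mathcal B$ and dual norm $\|\cdot\|_*$. A *loss* is a convex 1-Lipschitz function $f\colon\mathbb R^k\to\mathbb R$. Additive constants play no role, so we may take $f(0)=0$. A *problem* consists of an unknown distribution over losses and a known compact convex set $\mathcal X\subseteq\mathcal B$. With $F:=\mathbb E f$, the *error* of an output $\hat x\in\mathcal X$ is $\mathbb E F(\hat x)-\min_{\mathcal X}F$.

Each user holds i.i.d. losses $S=(f_1,\dots,f_m)$, whose average we denote by $F_S$. A problem has *fluctuation at most $\rho$* if

$$
\mathbb E\Big\|\frac1m\sum_{j=1}^m a(f_j)-\mathbb E a(f)\Big\|_*\le\rho \tag{1}
$$

for every point $y$ and every measurable choice of subgradients $a(f)\in\partial f(y)$. For the Euclidean norm, $\rho=1/\sqrt m$ is always valid.

**Protocols.** We use the sequentially interactive model of [1]. Each user sends one $\ell$-bit message, which may depend on its losses, the earlier messages and public randomness. Local computation is unrestricted. In an *$R$-round* protocol the users form $R$ batches and see only the messages of earlier batches.

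We write $\mathcal R_p(\ell,k,n,m)$ for the minimax error when the norm is $\ell_p$ and $\mathcal X$ is its unit ball $\mathcal B_p$, and $\mathcal R_p^{R}$ for the $R$-round version. Throughout, $1/p+1/q=1$, $\log$ is binary, $\Lambda:=\log(2kmn)$, and $c,C$ are positive absolute constants that may change from line to line.

### 1.3 Prior results and our contribution

With one stochastic gradient per user, the Euclidean rate is known to be $\sqrt{k/(n\ell)}$ up to logarithmic factors [2, 19]. Our main theorem converts any one-sample guarantee into a guarantee for all $m$.

**Theorem 1.1 (product law).** *Fix any norm on $\mathbb R^k$. Let $\Pi$ be a randomized procedure that takes one loss from each of $\nu$ users and has error at most $\delta\in(0,1/100]$ on every problem with $\mathcal X=\mathcal B$. Given $m$ and $\rho$, set $T:=\lceil\log(\sqrt m/\delta)\rceil$. There is a procedure for $2T^2\nu$ users with $m$ losses each whose error, on every problem with fluctuation at most $\rho$, is at most*

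$$
14\,\delta\left(\rho+\sqrt{\frac{2\ln(1/\delta)}{m}}\right).
$$

*It has $T$ stages, each made of $2T$ parallel runs of $\Pi$. Every user takes part in one run, to which it supplies a single loss computed from its own data and the outputs of earlier stages.*

If $\Pi$ uses $\ell$ bits per user, so does the new procedure. If $\Pi$ is differentially private in the local, shuffle or central model, the new procedure has the same guarantee at the user level. The number of rounds is multiplied by $T$. The theorem requires no smoothness, and the dimension enters only through $\delta$ and $\rho$.

We use it to determine the tradeoff between users, samples and bits.

**Theorem 1.2.** *Let $1\le p\le\infty$ and $\ell\le k$. Set $\kappa:=(m\wedge k)^{\max\{1/q-1/2,\,0\}}$ and*

$$
\psi:=\frac{k^{1/q}}{\sqrt{mn(2^\ell\wedge k)}}\ \vee\ \kappa\sqrt{\frac{k}{mn\ell}},
\qquad
n_0:=\begin{cases}\dfrac k\ell, & p\le2,\\[2mm] \dfrac k\ell\vee\dfrac{k^2}{m(2^\ell\wedge k)}, & p>2.\end{cases}
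$$

*When $n\ge Cn_0\Lambda^6$,*

$$
c\,\Lambda^{-1/2}\psi\le\mathcal R_p(\ell,k,n,m)\le C\Lambda^4\psi .
$$

For $p\le2$ the rate is $\sqrt{k/(mn\ell)}$. For $p=\infty$, subgradients are measured in $\ell_1$, and

$$
\psi=\sqrt{\frac k{mn}}\ \vee\ \sqrt{\frac{k^2}{mn2^\ell}}\ \vee\ \sqrt{\frac{k\,(m\wedge k)}{mn\ell}} .
$$

This is the rate that [1] found for histograms, now for arbitrary convex losses in that geometry. For $2<p<\infty$, the flat middle phase becomes a phase with decay $m^{-1/p}$.

In the Euclidean case, the factor $1/\sqrt m$ also governs the cost of limited interaction.

**Theorem 1.3.** *(i) When $\ell\le k$, $n\ge C\Lambda^6k/\ell$ and $R\ge C\Lambda$,*

$$
\mathcal R_2^R(\ell,k,n,m)\le\frac{C\Lambda^3}{\sqrt m}\left(\sqrt{\frac k{n\ell}}+\frac1R\right).
$$

*(ii) When $k\ge CmR^5\log^5(2n\ell)$,*

$$
\mathcal R_2^R(\ell,k,n,m)\ge\frac{c}{\sqrt m\,R\,\log^{3/2}(2n)} .
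$$

*Part (ii) holds even if every user may send $\ell$ bits in every round.*

Together with Theorem 1.2, part (ii) shows that part (i) is tight up to logarithmic factors whenever both sets of conditions hold.

These gains cannot be obtained by inserting a good mean estimator into a first-order method. Call a protocol a *gradient protocol* if each user accesses its losses only through their values and subgradients at one point, determined by the earlier messages and the public randomness. The rule that selects subgradients is part of the problem. The message may be any $\ell$-bit function of this information.

**Theorem 1.4.** *Let $p=2$ and $n(\ell+\log k)\le ck^2$. For every $m$, every gradient protocol has worst-case error at least*

$$
c\left(1\wedge\sqrt{\frac{k}{n(\ell+\log k)}}\right).
$$

**About the restrictions.** Some lower limit on $n$ is necessary. The server has only $2^{n\ell}$ possible transcripts, so the error cannot tend to zero with $m$ while the other parameters stay fixed. Our protocols are interactive, unlike those of [1]. We do not determine the round complexity below the dimension required by Theorem 1.3(ii), and we have not optimized the logarithms.

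**Our algorithm.** Each user replaces $F_S$ by its Lipschitz envelope, with a slope of the order of the sampling noise. The error of $\Pi$ scales with the Lipschitz constant of its inputs, so it shrinks by the same factor.

The envelope can differ greatly from $F_S$, and the point returned by $\Pi$ can be poor for $F$. However, a good point lies close to it. The server therefore restricts the domain to a ball of half the radius around that point and repeats. The errors of the stages form a geometric series.

### 1.4 Related works

**Multiple samples per user.** Yuan, Guo and Huang extend [1] to other losses on distributions [26] and to nonparametric estimation [27]. Under user-level differential privacy, a $1/\sqrt m$ gain for convex learning was obtained with dedicated algorithms in [17, 6], and recently for heavy tails in [18]. Ghazi et al. [14] give a generic item-to-user transformation that applies to general tasks but is specific to privacy. Theorem 1.1 is specific to convex learning but applies to general constraints. Lipschitz extensions and shrinking domains have both been used in private optimization [8, 13], and the idea of localizing before refining appears in [1].

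**Other works on communication-constrained optimization.** Arjevani and Shamir [4] prove an $\Omega(1/R)$ bound for nonsmooth losses under a span assumption on the algorithm, and suggest Moreau smoothing to match it. They ask for assumption-free multi-round lower bounds, and for nonsmooth algorithms that exploit similarity between machines. Theorem 1.3 addresses both questions for i.i.d. data.

For smooth losses, Lee et al. [16] show that $m$ local samples save a factor $\sqrt m$ in rounds, with a lower bound for a restricted class of algorithms. Proximal steps on minibatches are analyzed in [24], and oracle lower bounds appear in [25]. Salgia et al. [21] use cutting planes and about $k^2$ bits per client, in a model where individual losses need not be convex. Binary queries to a first-order oracle are studied in [9].

## 2 Start with one sample: from $m$ losses to a single loss

This section proves Theorem 1.1. Set

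$$
t_0:=\sqrt{2\ln(1/\delta)/m},\qquad \sigma:=\rho+t_0 .
$$

Let $\xi$ be the centered average in (1). Changing one loss changes $\|\xi\|_*$ by at most $2/m$, so McDiarmid's inequality gives $\Pr(\|\xi\|_*>\rho+t)\le e^{-mt^2/2}$. Since $mt_0^2\ge1$,

$$
\mathbb E(\|\xi\|_*-\sigma)_+\le\int_{t_0}^\infty e^{-mt^2/2}\,dt\le\frac{\delta}{mt_0}\le\delta\sigma. \tag{2}
$$

### 2.1 The envelope

Let $\mathcal X'$ be a nonempty compact convex subset of a ball $z+r\mathcal B$. Define

$$
h_S(x):=\min_{w\in\mathcal X'}\{F_S(w)+2\sigma\|x-w\|\},\qquad
\Phi(x):=\min_{w\in\mathcal X'}\{F(w)+\sigma\|x-w\|\}.
$$

Both functions are convex on $\mathbb R^k$, and $h_S$ is $2\sigma$-Lipschitz for every $S$.

In high dimension $F_S$ need not be uniformly close to $F$ [12], so one might expect the minimization in $h_S$ to overfit. The extra slope $\sigma$ prevents this, and the proof needs concentration at only one point.

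**Lemma 2.1.** *We have $\mathbb E h_S\le F$ on $\mathcal X'$, and $\mathbb E h_S\ge\Phi-2r\delta\sigma$ on $z+r\mathcal B$.*

*Proof.* For the first claim, take $w=x$.

For the second, fix $x\in z+r\mathcal B$ and let $y$ attain the minimum in $\Phi(x)$. By first-order optimality, some $a\in\partial F(y)$ satisfies

$$
\langle a,w-y\rangle+\sigma\|x-w\|\ge\sigma\|x-y\|\qquad\text{for all }w\in\mathcal X'. \tag{3}
$$

Every subgradient of an expectation of finite convex functions is the expectation of a measurable choice of subgradients [10]. So $a=\mathbb E a(f)$ with $a(f)\in\partial f(y)$. Put $\xi:=\frac1m\sum_j a(f_j)-a$, so that $a+\xi\in\partial F_S(y)$. For every $w\in\mathcal X'$,

$$
\begin{aligned}
F_S(w)+2\sigma\|x-w\|
&\ge F_S(y)+\langle a+\xi,w-y\rangle+2\sigma\|x-w\|\\
&\ge F_S(y)+\sigma\|x-y\|+\langle\xi,x-y\rangle+\langle\xi,w-x\rangle+\sigma\|x-w\|\\
&\ge F_S(y)+\sigma\|x-y\|+\langle\xi,x-y\rangle-2r(\|\xi\|_*-\sigma)_+ .
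\end{aligned}
$$

The second line uses (3), and the third uses $\|x-w\|\le2r$. The last expression does not depend on $w$, so it bounds $h_S(x)$ from below. Take expectations, noting that $y$ is deterministic and $\mathbb E\xi=0$, and apply (2). $\square$

### 2.2 Algorithm

Start with $\mathcal X_0:=\mathcal X$ and $z_0:=0$, and let $r_t:=2^{-t}$. We maintain a nonempty compact convex set $\mathcal X_t\subseteq z_t+r_t\mathcal B$. Stage $t=0,\dots,T-1$ uses $2T$ fresh groups of $\nu$ users.

**Users.** Each user forms $h_S$ for $\mathcal X'=\mathcal X_t$ and supplies the 1-Lipschitz loss
$$u\mapsto \frac{h_S(z_t+r_tu)-h_S(z_t)}{2\sigma r_t}$$
to its group's run of $\Pi$. The runs use independent randomness.

**The server.** If run $j$ returns $u_j\in\mathcal B$, put $x_j:=z_t+r_tu_j$. Let $z_{t+1}$ be the average $\bar x$ of the $x_j$, and set
$$\mathcal X_{t+1}:=\mathcal X_t\cap(z_{t+1}+r_{t+1}\mathcal B).$$
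If this set would be empty, take $z_{t+1}$ to be any point of $\mathcal X_t$ instead.

The final output is any point of $\mathcal X_T$.

*Proof of Theorem 1.1.* Let $\mu_t:=\min_{\mathcal X_t}F$, and condition on the stages before stage $t$. The losses given to $\Pi$ are then i.i.d. Writing $H:=\mathbb E_Sh_S$, the guarantee of $\Pi$ and the first part of Lemma 2.1 give

$$
\mathbb EH(x_j)\le\min_{z_t+r_t\mathcal B}H+2\sigma r_t\delta\le\mu_t+2\sigma r_t\delta .
$$

The variables $\Delta_j:=\Phi(x_j)-\mu_t$ are independent and lie in $[0,2\sigma r_t]$. By the second part of the lemma, $\mathbb E\Delta_j\le4\sigma r_t\delta$. Let $\bar\Delta$ be their average. The Chernoff bound for the $2T$ variables $\Delta_j/(2\sigma r_t)$ gives

$$
\Pr(\bar\Delta>\sigma r_t/2)\le(8e\delta)^{T/2}\le2^{-T}\le\delta/\sqrt m\le\delta\sigma .
$$

Suppose $\bar\Delta\le\sigma r_t/2$, and let $y\in\mathcal X_t$ attain $\Phi(\bar x)$. By convexity of $\Phi$,

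$$
\big(F(y)-\mu_t\big)+\sigma\|\bar x-y\|\le\bar\Delta .
$$

Both terms on the left are nonnegative. Hence $\|\bar x-y\|\le r_{t+1}$, so $y\in\mathcal X_{t+1}$ and $\mu_{t+1}\le\mu_t+\bar\Delta$.

In the opposite case we still have $\mu_{t+1}\le\mu_t+2r_t$, because $F$ is 1-Lipschitz. Therefore $\mathbb E[\mu_{t+1}-\mu_t]\le6\sigma\delta r_t$. Summing over $t$ gives $\mathbb E\mu_T-\mu_0\le12\sigma\delta$. Finally, $F$ varies by at most $2r_T\le2\sigma\delta$ on $\mathcal X_T$. $\square$

## 3 Convex learning with $\ell$ bits: phase transitions

For the upper bounds, it remains to design one-sample protocols. We always apply Theorem 1.1 with $\nu:=\lfloor n/(2\Lambda^2)\rfloor$ and some $\delta\ge n^{-1/2}$. Then $T\le\Lambda$ and $\ln(1/\delta)\le\Lambda$, so $n$ users suffice. Our assumptions on $n$ ensure that $\nu\ge n/(4\Lambda^2)$.

We use three standard guarantees for $N$ steps with conditionally unbiased subgradient estimates $\hat g$.

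- **(a)** On a convex subset of $D\mathcal B_2$, if $\mathbb E\|\hat g\|_2^2\le V$, projected stochastic gradient descent has error at most $CD\sqrt{V/N}$ [20].
- **(b)** On $\mathcal B_p$ with $p\le2$, if $\mathbb E\|\hat g\|_q^2\le V$, mirror descent has error at most $C\sqrt{V\log(2k)/N}$ [20].
- **(c)** On $\mathcal B_2$, if the objective has a $\beta$-Lipschitz gradient and $\hat g$ has variance at most $V$, the accelerated stochastic gradient method has error at most $C(\beta/N^2+\sqrt{V/N})$ [15].

Our messages are built from binary digits. Given $g\in[-1,1]^k$, round each coordinate at random, without bias, to an adjacent multiple of $2^{-J}$, where $J:=\lceil\log k\rceil$. The result can be written as

$$
\tilde g=\sum_{j=0}^J2^{-j}\big(\mathbb 1_{A_j^+}-\mathbb 1_{A_j^-}\big), \tag{4}
$$

where $A_j^\pm$ contains the coordinates of sign $\pm$ whose $j$th binary digit is one. We call these $L:=2(J+1)$ sets the *layers* of $g$.

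The next lemma combines coordinate sampling, as in [19], with the first-symbol-in-a-block message of [1]. It is proved in Appendix A.

**Lemma 3.1.** *For each $M>0$ there is a public-coin $\ell$-bit quantizer such that, whenever $\|g\|_1\le M$, its output satisfies $\mathbb E\hat g=g$ and*

$$
\mathbb E\|\hat g\|_2^2\le C\log^2(2k)\left(\frac{M^2}{\ell}+\frac{k}{2^\ell\wedge k}\|g\|_2^2\right).
$$

### 3.1 Regime $p>2$: changing the norm

Here $q<2$, and averaging reduces the noise faster in $\ell_2$ than in $\ell_q$. To use both facts, we apply Theorem 1.1 in the norm given by

$$
\|a\|_*:=\|a\|_q\vee\kappa\|a\|_2,\qquad \mathcal B=\operatorname{conv}(\mathcal B_p\cup\kappa\mathcal B_2).
$$

This ball contains $\mathcal B_p$ and has Euclidean radius $k^{1/q-1/2}$. Since $\mathcal B_q\subseteq\mathcal B_2$ and $\kappa\ge1$, the rescaled losses $f/\kappa$ are 1-Lipschitz in the new norm.

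**The fluctuation.** Let $\xi$ be the centered average of i.i.d. vectors $a_1,\dots,a_m\in\mathcal B_q$. Then $\mathbb E\|\xi\|_2\le m^{-1/2}$, and hence $\mathbb E\|\xi\|_q\le k^{1/q-1/2}m^{-1/2}$. Symmetrization and Jensen's inequality also give

$$
\mathbb E\|\xi\|_q\le\frac2m\Big(\sum_i\mathbb E\Big(\sum_ja_{ji}^2\Big)^{q/2}\Big)^{1/q}
\le\frac2m\Big(\sum_{i,j}\mathbb E|a_{ji}|^q\Big)^{1/q}\le2m^{1/q-1}.
$$

Thus $\mathbb E\|\xi\|_q\le2\kappa/\sqrt m$, and the rescaled problem has fluctuation at most $3/\sqrt m$.

**The one-sample protocol.** A vector with $\|g\|_*\le1$ satisfies $\|g\|_1\le k^{1-1/q}$ and $\|g\|_2\le1/\kappa$. By (a) and Lemma 3.1, $\nu$ users achieve error at most

$$
C\Lambda\,\frac{k^{1/q-1/2}}{\sqrt\nu}\left(\frac{k^{1-1/q}}{\sqrt\ell}+\frac1\kappa\sqrt{\frac k{2^\ell\wedge k}}\right)
\le C\Lambda^2\,\frac{\psi\sqrt m}{\kappa}=:\delta .
$$

Since $k^{2/q}/\kappa^2\le k^2/(m\wedge k)$ and $2^\ell\wedge k\ge\ell$, we have $\psi\sqrt m/\kappa\le\sqrt{n_0/n}$. So $\delta\le1/100$. After undoing the rescaling, Theorem 1.1 gives error at most $C\kappa\delta\sqrt{\Lambda/m}\le C\Lambda^3\psi$.

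### 3.2 Regime $p\le2$: sharing the digits

Now $q\ge2$, $\psi=\sqrt{k/(mn\ell)}$, and we keep the $\ell_p$ norm. Nemirovski's inequality [11] states that independent centered vectors in $\mathbb R^k$ satisfy $\mathbb E\|\sum_jX_j\|_q^2\le C\log(2k)\sum_j\mathbb E\|X_j\|_q^2$. The fluctuation is therefore at most $C\sqrt{\Lambda/m}$.

For one step of mirror descent, divide the $Lk$ digits in (4) among $\lceil Lk/\ell\rceil$ users. Each user reports its assigned digits of its own subgradient at the current point. The server assembles the digits according to (4), which gives an unbiased estimate $\hat g$.

Since $\|\tilde g\|_q\le2$, each assembled term $v$ of (4) satisfies

$$
\mathbb E\|v\|_q^q=\mathbb E\big\|2^{-j}\mathbb 1_{A_j^\pm}\big\|_q^q\le2^q
$$

by linearity of expectation. For $q=\infty$ we simply have $\|v\|_\infty\le1$. Jensen's and Minkowski's inequalities give $\mathbb E\|\hat g\|_q^2\le4L^2$.

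By (b), we may take $\delta=C\Lambda^3\sqrt{k/(n\ell)}\le1/100$. Theorem 1.1 then gives error at most $C\Lambda^4\psi$. This completes the upper bound of Theorem 1.2.

### 3.3 Few rounds: smoothing a single loss

Let $p=2$ and $N:=\lfloor R/\Lambda\rfloor\wedge\nu$. As suggested in [4], a user with one loss $f$ replaces it by

$$
\bar f(x):=\min_w\Big\{f(w)+\tfrac N2\|x-w\|_2^2\Big\}.
$$

This function is convex and 1-Lipschitz, has an $N$-Lipschitz gradient, and lies within $1/(2N)$ of $f$.

Run (c) for $N$ steps. In each step, average the quantized gradients of $\lfloor\nu/N\rfloor$ fresh users. Lemma 3.1 with $M=\sqrt k$ gives $V\le C\Lambda^2kN/(\nu\ell)$, so the error is at most

$$
\delta:=C\left(\frac\Lambda R+\Lambda^2\sqrt{\frac k{n\ell}}\right)\le\frac1{100}.
$$

Theorem 1.1 with $\rho=1/\sqrt m$ uses $TN\le R$ rounds and proves Theorem 1.3(i).

## 4 Lower bounds

### 4.1 Bits: the lower bound of Theorem 1.2

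We use sparse versions of the losses of [3], together with Fisher information bounds in the manner of [7]. A related balls-and-bins argument appears in [27].

**The instances.** Fix an integer $d\in[1,k]$. Take $s:=\lfloor k/d\rfloor$ disjoint groups of $d$ coordinates, which together cover $k':=sd\ge k/2$ coordinates. A sample selects one uniform coordinate $i$ from each group and attaches an independent sign $\zeta_i$ with mean $\theta_i\in[-1/2,1/2]$. With $h:=k^{-1/p}$, its loss is

$$
f(x):=s^{-1/q}\sum_{i\text{ selected}}|x_i-h\zeta_i| ,
$$

which is 1-Lipschitz in $\ell_p$.

For $|x_i|\le h$ we have $\mathbb E|x_i-h\zeta_i|=h-\theta_ix_i$, and clipping $x_i$ to $[-h,h]$ never increases the loss. Let $u\in[-1,1]^{k'}$ be the clipped output divided by $h$. Since $[-h,h]^k\subseteq\mathcal B_p$,

$$
F(\hat x)-\min_{\mathcal B_p}F\ge\frac{hs^{-1/q}}{d}\big(\|\theta\|_1-\langle\theta,u\rangle\big). \tag{5}
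$$

Let $Z$ be the score of one user's data with respect to $\theta$. Its $i$th coordinate is the sum of $\zeta_i/(1+\theta_i\zeta_i)$ over the $N_i$ samples that select $i$. Each summand is centered, is bounded by 2, and has variance at most $4/3$. Put $\lambda:=\mathbb EN_i=m/d$.

**Lemma 4.1.** *Every $\ell$-bit message $Y$ of the user satisfies*

$$
\mathbb E\big\|\mathbb E[Z\mid Y]\big\|_2^2\le\mathcal I:=C\min\{\lambda(2^\ell\wedge k),\ \ell(\lambda+\log k)\}.
$$

*Proof.* The covariance of $Z$ is at most $\frac43\lambda I$. Hence the left side is at most $\frac43\lambda k$. By Cauchy–Schwarz, $\|\mathbb E[Z\,\mathbb 1\{Y=y\}]\|_2^2\le\frac43\lambda\Pr(Y=y)$. Dividing by $\Pr(Y=y)$ and summing over $y$ gives the bound $\frac43\lambda2^\ell$.

For the last bound, condition also on the selected coordinates, which can only increase the left side. By Hoeffding's lemma, every unit projection of $Z$ is then sub-Gaussian with variance proxy $4\max_iN_i$. Its mean given an event of probability $\pi$ therefore has square at most $8\max_iN_i\ln(1/\pi)$. Averaging over the at most $2^\ell$ messages gives at most $8\ell\max_iN_i$. Finally,
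$$\mathbb E\max_iN_i\le\ln\sum_i\mathbb Ee^{N_i}\le\ln k+2\lambda. \qquad\square$$

The score $Z^*$ of the transcript is the sum of the users' conditional scores, which are martingale differences. So $\mathbb E_\theta\|Z^*\|_2^2\le n\mathcal I$.

Draw the $\theta_i$ independently and uniformly from $[-\tau,\tau]$, where $\tau:=\frac12\big(1\wedge\sqrt{k'/(n\mathcal I)}\big)$. Integration by parts and Cauchy–Schwarz give

$$
\mathbb E\langle\theta,u\rangle=\sum_i\mathbb E\Big[\frac{\tau^2-\theta_i^2}{2}\,u_iZ_i^*\Big]\le\frac{\tau^2}2\sqrt{k'n\mathcal I}\le\frac{k'\tau}4 .
$$

Since $\mathbb E\|\theta\|_1=k'\tau/2$, inequality (5) yields $\mathcal R_p\ge d^{-1/p}\tau/8$. Using $n\ge n_0$, we conclude as follows.

- For $p>2$, the choice $d=k$ gives the first term of $\psi$.
- For $p>2$, the choice $d=m\wedge k$ has $\lambda\ge1$, so $\mathcal I\le C\ell\lambda\log(2k)$. This gives the second term of $\psi$ divided by $\sqrt{\log(2k)}$.
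- For $p\le2$, the choice $d=1$ gives $\psi/\sqrt{\log(2k)}$ in the same way. $\square$

### 4.2 Rounds: proof of Theorem 1.3(ii)

A user with $m$ i.i.d. losses may hold most of the pieces of a hard instance. We therefore reduce from a game in which each player sees all pieces but one.

Take a complete $W$-ary tree with levels $0,\dots,D$. Each internal node $u$ has a uniform pointer $\pi(u)$ to one of its children, and each leaf has a uniform sign $\epsilon_u$. All of these are independent. Player $r\in[D]$ sees everything except the pointers out of level $r-1$. The players broadcast $b$ bits each, in the order $1,\dots,D$. A referee who sees the messages and all the pointers then guesses the sign of the leaf reached from the root.

**Lemma 4.2 (after Viola and Wigderson [23]).** *If $W=8D(b+1)2^{24D}$, the referee is correct with probability at most $5/8$.*

Appendix B gives their argument in this form. Our convex embedding combines the chain of [4], the use of independent copies as in [16], and maxima over nearly orthogonal vectors as in [12].

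**One tree.** Set
$$K:=\lceil\log(8n)\rceil,\qquad D:=KR,\qquad b:=n\ell,\qquad h:=\frac1{\sqrt{m(D+1)}}.$$
Assign to the nodes unit vectors $v_u\in\mathbb R^{k_0}$ whose pairwise inner products are at most $1/(16D)$ in absolute value. Random sign vectors show that $k_0\le CD^3\log W$ suffices.

For $x=(x^{(0)},\dots,x^{(D)})\in(\mathbb R^{k_0})^{D+1}$ and a node $u$ at level $r$, let $\phi_u(x):=\epsilon_u\langle v_u,x^{(r)}\rangle$, where $\epsilon_u:=1$ for internal nodes. Define

$$
\Psi_r:=\max_{u\text{ at level }r-1}(\phi_u-\phi_{\pi(u)})_+,\qquad
\Gamma_j:=-\frac{\phi_{\rm root}\wedge h}{K}+\sum_{r\in[D]:\ r\equiv j\ (\mathrm{mod}\ K)}\Psi_r
$$

for $j\in[K]$, and let $\Gamma:=\sum_j\Gamma_j$. Each $\Gamma_j$ is convex. Its $R$ terms $\Psi_r$ are $\sqrt2$-Lipschitz and depend on disjoint coordinates, so $\Gamma_j$ is $2\sqrt R$-Lipschitz.

Let $u_0,\dots,u_D$ be the path from the root. At the point $x^*$ with blocks $h\epsilon_{u_r}v_{u_r}$, each $\Psi_r$ is at most $h/(8D)$. Therefore

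$$
\Gamma(x^*)\le-7h/8,\qquad\|x^*\|_2^2=1/m. \tag{6}
$$

At any point $x$ we have $\Psi_r\ge(\phi_{u_{r-1}}\wedge h)-(\phi_{u_r}\wedge h)$. Telescoping gives

$$
\Gamma(x)\ge-(\phi_{u_D}(x)\wedge h)\ge-\epsilon_{u_D}\operatorname{clip}_{[-h,h]}\langle v_{u_D},x^{(D)}\rangle . \tag{7}
$$

**The instance.** Place $m$ independent trees on disjoint sets of coordinates. This uses $m(D+1)k_0\le CmR^5\log^5(2n\ell)$ dimensions. A sample draws a uniform label $(i,j)\in[m]\times[K]$ and has loss $\Gamma_j^{(i)}/(2\sqrt R)$, where the superscript names the tree. Thus

$$
F=\frac1{2mK\sqrt R}\sum_{i=1}^m\Gamma^{(i)} .
$$

Fix $i$. The probability that some user holds all $K$ labels $(i,\cdot)$ is at most $nm^K(mK)^{-K}\le1/8$. Condition on labels for which this does not happen, and on the other trees.

Every user now lacks some label $(i,j)$. Its message in round $t$ can be computed by player $(t-1)K+j$ of the game on tree $i$. Indeed, the user's losses do not involve the pointers hidden from that player, and all messages of earlier rounds come from earlier players. Each player sends at most $n\ell$ bits.

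The referee knows $u_D$ and $\hat x$, so it can guess a random sign whose mean is the clipped quantity in (7) divided by $h$. By Lemma 4.2, the conditional expectation of $\Gamma^{(i)}(\hat x)$ is at least $-h/4$. Since $\Gamma^{(i)}\ge-h$ always, we obtain $\mathbb E\Gamma^{(i)}(\hat x)\ge-3h/8$.

By (6), the points $x^*$ of the $m$ trees together form a unit vector. The error is therefore at least

$$
\frac{h}{4K\sqrt R}\ge\frac1{6K^{3/2}R\sqrt m}. \qquad\square
$$

### 4.3 Gradients: proof of Theorem 1.4

We need to identify the largest of several independent variables while keeping them independent. The following lemma uses threshold splitting, an idea that goes back at least to [5].

**Lemma 4.3.** *Let $w_1,\dots,w_N$ be independent and take values in disjoint finite subsets of an ordered set. There is a function of $(w_1,\dots,w_N)$ that determines $\arg\max_iw_i$, has entropy at most $8\log(N+1)$, and whose level sets are product sets.*

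*Proof.* Let $\tau$ be the largest attainable value with $\Pr(\max_iw_i\ge\tau)\ge1/2$. Then $\Pr(\max_iw_i\le\tau)\ge1/2$, and only one variable $w_{i_0}$ can equal $\tau$.

Reveal the two smallest elements of $I:=\{i:w_i\ge\tau\}$, or all of $I$ if $|I|<2$. There are at most $(N+1)^2$ outcomes, and each is a product event.

To bound $\Pr(|I|=1)$, scan the variables starting with $w_{i_0}$. With probability at least $1/2$ we find an element of $I$. Given the first one found, all unscanned variables are below $\tau$ with probability at least $1/2$. So $\Pr(|I|=1)\ge1/4$.

If $|I|=1$, stop. Otherwise repeat under the conditional law, which is again a product law. The expected number of steps is at most 4, and the chain rule bounds the entropy. $\square$

Let $H:=n(\ell+8\log(k+1))$ and $N:=\lceil128H/k\rceil$. The hypothesis of the theorem makes $N/k$ smaller than any prescribed constant. Draw independent uniform vectors $v_1,\dots,v_N\in\{\pm k^{-1/2}\}^k$, and let every loss equal

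$$
f(x):=\max_i\langle v_i,x\rangle .
$$

The selected subgradient is the maximizing $v_i$ of smallest index.

A $k\times N$ matrix of independent signs has least singular value at least $\sqrt k-C(\sqrt N+t)$ with probability at least $1-2e^{-t^2}$ [22, Theorem 4.6.1]. So with probability at least $1/2$, some $x\in\mathcal B_2$ has $\langle v_i,x\rangle=-1/(2\sqrt N)$ for all $i$. Since $f(0)=0$,

$$
\mathbb E\min_{\mathcal B_2}f\le-\frac1{4\sqrt N}. \tag{8}
$$

Fix all the coins of the protocol. We build an extended transcript $Y^*$ given which the $v_i$ remain independent. Before a user with query point $x$ speaks, apply Lemma 4.3 under the current conditional law to the lexicographically ordered pairs $(\langle v_i,x\rangle,-i)$, and append the result. The user's message is now a function of a single $v_i$ with known index. Appending the message therefore preserves independence as well. The entropy of $Y^*$ is at most $H$.

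Let $\mu_i:=\mathbb E[v_i\mid Y^*]$. For $i\ne j$, conditional independence gives $\mathbb E\langle\mu_i,\mu_j\rangle=\mathbb E\langle v_i,v_j\rangle=0$. Apply Pinsker's inequality to each of the $Nk$ independent signs, and use superadditivity of mutual information. This gives $\sum_i\mathbb E\|\mu_i\|_2^2\le2H/k$. Hence

$$
\mathbb Ef(\hat x)\ge\frac1N\,\mathbb E\Big\langle\sum_i\mu_i,\hat x\Big\rangle\ge-\frac1N\sqrt{\frac{2H}k}\ge-\frac1{8\sqrt N}.
$$

Comparing with (8), the error is at least $1/(8\sqrt N)$, which proves the theorem. $\square$

# Appendix

## A Quantization with $\ell$ bits: proof of Lemma 3.1

By scaling, assume $M=1$. The rounded vector in (4) satisfies $\|\tilde g\|_1\le2$ and $\mathbb E\|\tilde g\|_2^2\le\|g\|_2^2+1/k$. In particular $|A_j^\pm|\le s_j:=k\wedge2^{j+1}$. Let $b_j:=(2^\ell-1)\wedge\lfloor k/s_j\rfloor$.

One *slot* works as follows. The user rounds $g$ afresh. Public randomness chooses one of the $L$ layers uniformly, say $A=A_j^\pm$, and a list of $b_j$ independent uniform coordinates. Since $b_j|A|\le k$, the list meets $A$ with probability

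$$
1-(1-|A|/k)^{b_j}\ge\frac{b_j|A|}{2k}.
$$

The user knows this probability. It takes the first position of the list that lies in $A$, if there is one, and keeps it with the probability that makes the overall chance of a report exactly $b_j|A|/(2k)$. Otherwise it sends $\perp$. By symmetry, each $i\in A$ is reported with probability $b_j/(2k)$.

The server outputs $\pm L2^{-j}(2k/b_j)e_i$ if $i$ is reported, and $0$ otherwise. This output has mean $g$. Since $2k/b_j\le4(k2^{-\ell}+2^{j+1})$, its second moment is

$$
L\,\mathbb E\sum_{j,\pm}4^{-j}|A_j^\pm|\frac{2k}{b_j}
\le4L\,\mathbb E\big[k2^{-\ell}\|\tilde g\|_2^2+2\|\tilde g\|_1\big]
\le4L\big(k2^{-\ell}\|g\|_2^2+5\big).
$$

A slot needs $\ell':=\ell\wedge\lceil\log(k+1)\rceil$ bits. Average $t:=\lfloor\ell/\ell'\rfloor\ge\ell/(2\ell')$ independent slots. The average has second moment at most $\|g\|_2^2+4L(k2^{-\ell}\|g\|_2^2+5)/t$, which gives the lemma. $\square$

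## B Pointer jumping: proof of Lemma 4.2

It suffices to consider deterministic protocols. Set $\alpha:=1/(8D)$ and $t:=(b+1)/\alpha$, so that $W=t2^{3/\alpha}$.

In the *$(j,M)$-game* there are $M$ independent trees of depth $j$. Each of the $j$ players sends $bM$ bits, and the referee must find all $M$ signs.

**Claim B.1.** *If the $(j,M)$-game can be won with probability at least $\gamma^M$, where $j\ge1$ and $\gamma\ge1/2$, then the $(j-1,Mt)$-game can be won with probability at least $(\gamma2^{-2\alpha})^{Mt}$.*

*Proof.* Draw $t$ independent settings of the $M$ root pointers, keeping the rest of the forest common to all of them. By Jensen's inequality, the protocol wins under all $t$ settings with probability at least $\gamma^{Mt}$.

Call one of these $Mt$ pointers a *repeat* if it equals an earlier pointer of the same tree. Given the earlier pointers, each is a repeat with probability at most $t/W$. The probability of at least $\alpha Mt$ repeats is therefore at most

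$$
2^{Mt}(t/W)^{\alpha Mt}=4^{-Mt}\le\gamma^{Mt}/2 .
$$

So we can fix $t$ settings with fewer than $\alpha Mt$ repeats under which all $t$ runs win with probability at least $\gamma^{Mt}/2$.

The first player does not see the root pointers, so its message is the same in all $t$ runs. Replace it by the best constant message, which loses a factor of at most $2^{bM}$. Then fix the unselected subtrees to their best values. The remaining players simulate all $t$ runs with $bMt$ bits each, and the referee obtains an answer for every selected subtree.

Finally, add fewer than $\alpha Mt$ new trees to reach a total of $Mt$, and let the referee guess their signs. The resulting protocol wins with probability at least

$$
\gamma^{Mt}\,2^{-1-bM-\alpha Mt}\ge(\gamma2^{-2\alpha})^{Mt}. \qquad\square
$$

Suppose the $(D,1)$-game could be won with probability at least $5/8$. Since $\frac58\cdot2^{-2\alpha D}=\frac58\cdot2^{-1/4}>\frac12$, the claim applies $D$ times. It yields a protocol that wins some $(0,M)$-game with probability greater than $2^{-M}$. That game has no players, and the referee must guess $M$ independent uniform signs, so this is impossible. $\square$
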